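# A logarithmic barrier for monotone law-invariant recursions approximating the robustified dynamic Orlicz risk under jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** Yoshioka, Tsujimura, Aranishi, and Tanaka passed heuristically from an Orlicz risk recursion with time step $k$ to a Hamilton–Jacobi–Bellman (HJB) equation and an associated game. We determine the accuracy of this passage for compound Poisson systems on compact state spaces, with continuous costs and the Kullback–Leibler penalty. Let $\psi$ be the uncertainty aversion, and let $M$ bound the ratio of the disutility to the discount rate. The recursion converges uniformly to the game value, but its worst-case error is asymptotically $\psi M/\ln(1/k)$. Changing the recursion helps little. Among all recursions built from a monotone functional of the one-step law, the least worst-case error is asymptotically $\psi M/(2\ln(1/k))$, and a shifted Orlicz recursion attains it. For every $s>1$, a single model with Lipschitz coefficients and a smooth jump density forces an error of order at least $(\ln(1/k))^{-s}$ on all such recursions. If the value is strictly positive, the Orlicz recursion is first-order accurate, with an exponentially large constant whose exponent we identify. Finally, for a logistic population with upward jumps and sufficient discounting, its error has the exact order $1/(\ln(1/k)\ln\ln(1/k))$, with an explicit constant.

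## 1. Introduction

### 1.1 Problem background

Robust Orlicz premia evaluate risk and model uncertainty in one functional, and Bellini et al. [1] developed their dynamic theory. Yoshioka et al. [2] applied this theory to the control of jump-driven populations. Their objective is a recursion with time step $k$, in which the expected future value is divided by one plus an entropy penalty. Letting $k\to0$ formally, they obtained an HJB equation whose discount rate depends on the distortion of the model. They state that this step is heuristic. Later studies of diffusions [3] and long-memory processes [4] derive analogous equations assuming a smooth value function.

Continuous-time limits are well studied for other recursions. Kraft and Seifried [5] treated recursive utility, while Stadje [6] and Madan et al. [7] treated rescaled and iterated risk measures. Blessing et al. [8] proved algebraic convergence rates for convex monotone semigroups under regularity and consistency hypotheses. Recent work covers penalties based on optimal transport [9] and gives algebraic error bounds for Wasserstein robust control [10]. The Orlicz recursion has a difficulty of its own: its HJB equation contains the exponential of a *ratio* of values, which is singular where the value is small.

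Negative results are also known. Linear Chernoff approximations can converge arbitrarily slowly when the approximating family is chosen badly [11]. Law invariance and exact time consistency are compatible only for a narrow class of risk measures [12]. Plug-in estimation of law-invariant risk measures can be slow [13]. None of these results says how accurately the best law-invariant recursion can approximate the value in [2].

### 1.2 Objectives and contributions

This study justifies the limit in [2] for compact state spaces and determines how far its accuracy can be improved. Put $L=\ln(1/k)$. Under Assumption 1 below, we prove the following.

- The Orlicz recursion converges without smoothness or positivity assumptions on the value. Its worst-case error is $\psi M/L+O(L^{-4/3})$ (Proposition 1).
- If the value is at least $v>0$, the error is $O(k(1+\psi M/v)e^{\psi M/v})$, and the exponent cannot be reduced (Proposition 2).
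- The least worst-case error among monotone law-invariant recursions is $\psi M/(2L)+O(L^{-4/3})$ (Proposition 3). No choice of Young function, divergence, or dependence on $k$ gains more than a factor of two.
- Nearly the same lower bound holds for models that do not depend on $k$ (Proposition 4).
- For a logistic version of the exactly solvable model of [2] with upward jumps, we find the exact asymptotic error of the Orlicz recursion (Proposition 5).

Section 2 sets up the model. Section 3 states the general results, Section 4 treats the logistic population, and Section 5 concludes. All proofs are in Appendix A.

## 2. Mathematical model

### 2.1 Target system in absence of uncertainty

Fix positive constants $\delta,\psi,\lambda,\nu,M,G$. Let $N$ be a compound Poisson process with intensity $\lambda$, whose jump law $P$ has a density with compact support in $(-1,\infty)$. Let $Z$ be an independent Poisson process with intensity $\nu$. We work on their canonical space, with law $\mathbb P$ and natural filtration $(\mathcal F_t)$. The decision-maker chooses a predictable control $u$ with values in $U$. The state and the cumulative cost are

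$$
dX_t=a(X_t)\,dt+b(X_{t-})\,dN_t+c(X_{t-},u_t)\,dZ_t,\qquad X_0=x, \tag{1}
$$

$$
\Gamma_t=\int_0^t f(X_s)\,ds+\int_0^t g(u_s)\,dZ_s . \tag{2}
$$

Our $f$ and $g$ are the functions $f^p$ and $g^p$ of [2], where $p\ge1$ is the risk aversion.

***Assumption 1***

1. *The state space $E\subset\mathbb R^d$ and the metric space $U$ are compact. The drift $a$ is Lipschitz continuous, and its forward flow $\Theta_t$ preserves $E$.*
2. *The coefficients $b,c$ are continuous. The points $J(x,z)=x+b(x)z$ and $I(x,u)=x+c(x,u)$ lie in $E$ for $x\in E$, $z\in\operatorname{supp}P$, and $u\in U$.*
3. *The functions $f:E\to[0,\delta M]$ and $g:U\to[0,G]$ are continuous, and $\min g=0$.*

The class of all such models is denoted by $\mathfrak M$. A model is *passive* if $c=0$ and $g=0$, and $\mathfrak M_0$ is the class of passive models. The norm $\|\cdot\|$ is the supremum norm on $E$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the six fixed constants.

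### 2.2 System subject to uncertainty

Nature chooses a predictable field $\phi_t(z)$ that is bounded above and away from zero. The bounds may depend on $\phi$. Under the distorted law $\mathbb P_\phi$, the jump measure of $N$ has compensator $\lambda\phi_t(z)P(dz)dt$, and the intensity of $Z$ is unchanged. Set

$$
K_t=\lambda\int_0^t\!\!\int D(\phi_s(z))P(dz)\,ds,\qquad D(\phi)=\phi\ln\phi-\phi+1. \tag{3}
$$

Then $\mathbb E_\phi K_t$ is the relative entropy of $\mathbb P_\phi$ with respect to $\mathbb P$ on $\mathcal F_t$.

***Remark 1*** Integrability conditions replace boundedness in [2]. Our estimates for a general $\phi$ use only that $\mathbb P_\phi$ has the usual density and that $\mathbb E_\phi K_t<\infty$. Admitting unbounded fields with these properties changes none of the results.

### 2.3 Recursive formulation

For $0<k\le1$ and a bounded function $W$ on $E$, define

$$
T_kW(x)=\inf_u\sup_\phi\left\{\mathbb E_\phi\Gamma_k+e^{-\delta k}\frac{\mathbb E_\phi W(X_k)}{1+\psi^{-1}\mathbb E_\phi K_k}\right\}. \tag{4}
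$$

The Orlicz recursion, equation (22) of [2], is $F_k=T_kF_k$. To avoid a discussion of measurability, we read the expectation as an upper integral when $W$ is not Borel. The operator $T_k$ is monotone and is a contraction with factor $e^{-\delta k}$. It therefore has a unique bounded fixed point $F_k\ge0$, and

$$
T_kW\le W\ \Rightarrow\ F_k\le W,\qquad T_kW\ge W\ \Rightarrow\ F_k\ge W. \tag{5}
$$

### 2.4 HJB equation

The continuous-time value, equation (35) of [2], is

$$
V(x)=\inf_u\sup_\phi\mathbb E_\phi\int_0^\infty e^{-\delta t-K_t/\psi}\,d\Gamma_t\in[0,M]. \tag{6}
$$

Write $\mathcal AW(x)=\frac{d}{dt}W(\Theta_tx)|_{t=0+}$. The associated HJB equation is

$$
\delta W=f+\mathcal AW+\nu\min_{u\in U}\{W(I(x,u))-W+g(u)\}+\frac{\lambda W}{\psi}\int(\phi^*-1)\,dP, \tag{7}
$$

$$
\phi^*(x,z)=\exp\left(\psi\frac{W(J(x,z))-W(x)}{W(x)}\right). \tag{8}
$$

For $\varepsilon\in(0,M]$, a superscript $\varepsilon$ means that $f$ is replaced by $f+\delta\varepsilon$. The definitions give

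$$
\max\{V,\varepsilon\}\le V^\varepsilon\le V+\varepsilon,\qquad F_k\le F_k^\varepsilon\le F_k+(1+\delta k)\varepsilon. \tag{9}
$$

Lemma 1 in Appendix A shows that $V^\varepsilon$ is a continuous pointwise solution of its HJB equation. Hence $V$ is continuous, and it is a uniform limit of HJB solutions even if it has zeros.

## 3. Mathematical analysis of the time discretization

### 3.1 Convergence of the Orlicz recursion

***Proposition 1*** *As $k\to0$,*

$$
\sup_{\mathfrak M}\|F_k-V\|=\frac{\psi M}{L}+O(L^{-4/3}). \tag{10}
$$

*The lower bound holds for one passive two-dimensional system in which only $f$ varies with $k$.*

Halving the worst-case error thus requires squaring the time step. The uniqueness theory in [2] assumes $V>0$. This assumption restores first-order accuracy, but the constant can be very large.

***Proposition 2*** *For every model in $\mathfrak M$ with $V\ge v>0$ and every $k\le1$,*

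$$
\|F_k-V\|\le Ck\left(1+\frac{\psi M}{v}\right)e^{\psi M/v}. \tag{11}
$$

*For each $\alpha<1$, this statement fails if $e^{\psi M/v}$ is replaced by $e^{\alpha\psi M/v}$.*

***Remark 2*** The risk reported in [2] is $V^{1/p}$. On that scale, the worst-case error is $(1+o(1))(\psi M/L)^{1/p}$. The upper bound follows from $|s^{1/p}-t^{1/p}|\le|s-t|^{1/p}$. The lower bound holds because $V=o(1/L)$ at the state used to prove (10).

### 3.2 Barrier for law-invariant recursions

We next allow (4) to be replaced by any monotone evaluation of the one-step law.

***Definition 1*** *A rule is a real-valued functional $R(r,\Gamma,Y)$ of a number $r$ and two bounded random variables. It must depend only on $r$ and the joint law of $(\Gamma,Y)$, and be nondecreasing in each argument for the almost sure order. On a passive model, it generates the recursion*

$$
W_0=0,\qquad W_{n+1}(x)=R\big(f(x),\Gamma_k,W_n(X_k)\big), \tag{12}
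$$

*where $X_0=x$ and laws are taken under $\mathbb P$. Its output is $W_k^R=\limsup_nW_n$. If an iterate is not Borel, the error is defined to be infinite.*

No convexity, continuity, or homogeneity is required, and the rule may depend on $k$. The definition covers iterated Orlicz premia with any Young function and any divergence penalty, spectral risk measures, and monotone recursions of Epstein–Zin type. By Lemma 3 below, it also covers (4).

***Proposition 3*** *As $k\to0$, both*

$$
\inf_R\sup_{\mathfrak M_0}\|W_k^R-V\|\qquad\text{and}\qquad\sup_{\mathfrak M_0}\inf_R\|W_k^R-V\|
$$

*are equal to*

$$
\frac{\psi M}{2L}+O(L^{-4/3}). \tag{13}
$$

*Let $\varepsilon_k=\psi M/(L-3\ln L)$. The function $F_k^{\varepsilon_k}-\varepsilon_k/2$ is the output of a rule on $\mathfrak M_0$, and its error is at most (13) on all of $\mathfrak M$.*

The second quantity shows that the barrier persists when the rule is designed with full knowledge of the model. The extremal model depends on $k$, but fixing it costs arbitrarily little.

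***Proposition 4***

*(a) Let $\omega(k)>0$ tend to zero as $k\to0$. There is one model in $\mathfrak M_0$ such that $\inf_R\|W_k^R-V\|\ge\omega(k)/L$ for all small $k$.*

*(b) Let $s>1$. There are $c_0>0$ and one model in $\mathfrak M_0$, with Lipschitz continuous $a,b,f$ and a $C^\infty$ jump density, such that $\inf_R\|W_k^R-V\|\ge c_0L^{-s}$ for all small $k$.*

### 3.3 Discussion on discretization

The mechanism can be described informally. The value (6) charges about $\psi M/\ln(1/q)$ for a catastrophe of size $M$ that arrives at a small rate $q$. If the catastrophe needs two successive jumps of rate $q$, these factors multiply, and the charge has order $(\ln(1/q))^{-2}$.

Both jumps fall within one step with probability of order $q^2k^2$. A rule sees only the one-step law, so it must charge at least as much as for a single jump of rate about $q^2k$. The correct charge for that single jump is about $\psi M/(L+2\ln(1/q))$. When $\sqrt L\ll\ln(1/q)\ll L$, the two correct charges differ by about $\psi M/L$. The rule must miss one of them by half of this amount.

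***Remark 3*** The finite difference method of [2] discretizes the generator rather than the one-step law, so Propositions 3 and 4 do not apply to it.

## 4. Application

The models used above are built for the purpose. The Orlicz recursion is also slow for an ordinary population model. On $E=[0,1]$, consider the passive system

$$
dX_t=X_{t-}(1-X_{t-})(a_0\,dt+dN_t),\qquad f(x)=\delta Mx^\gamma, \tag{14}
$$

with $a_0\ge0$ and $\gamma>0$. This is the exactly solvable model of [2, Section 3.1] with a logistic factor. Let $\underline z$ and $\overline z$ be the minimum and maximum of $\operatorname{supp}P$.

***Assumption 2*** *We have $0<\overline z\le1$ and*

$$
\delta>\gamma a_0+\frac\lambda\psi\int\left(e^{\psi((1+z)^\gamma-1)}-1\right)P(dz). \tag{15}
$$

Inequality (15) is condition (42) of [2], with $\gamma=\alpha p$.

***Proposition 5*** *Consider (14) under Assumption 2.*

*(a) As $k\to0$,*

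$$
\|F_k-V\|=(1+o(1))\,\frac{\psi M\gamma\ln(1+\overline z)}{L\ln L}. \tag{16}
$$

*(b) If also $\underline z<0$, there is $s<\infty$ such that, for each $x\in(0,1)$ and all sufficiently small $k$ (depending on $x$),*

$$
F_k(x)-V(x)\ge L^{-s}.
$$

The error arises near extinction, where the recursion charges for an outbreak made of order $\ln L$ jumps within one step. Its leading term depends on the noise only through the largest jump size. Downward jumps make this region accessible from every interior state, so no interior state has an algebraic convergence rate.

## 5. Conclusions

For compact compound Poisson systems with the Kullback–Leibler penalty, the heuristic limit of [2] is correct, and its worst-case rate is logarithmic. Among monotone law-invariant recursions, the worst-case error can be improved asymptotically by a factor of two and no more. The exponent $4/3$ in the remainders is not claimed to be sharp. Diffusive noise and continuous-time values based on other divergences remain to be studied.

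## Appendix A: Proofs of Propositions

We repeatedly use

$$
\sup_{\phi>0}\left\{\phi w-\frac h\psi D(\phi)\right\}=\frac h\psi\left(e^{\psi w/h}-1\right),\qquad h>0,\ w\in\mathbb R, \tag{17}
$$

where the maximizer is $e^{\psi w/h}$. In particular, $\phi\le D(\phi)+e-1$.

We also use two standard facts [14]. First, the density of $\mathbb P_\phi$ on $\mathcal F_t$ is the product of $\phi_s(\Delta N_s)$ over the jumps of $N$ up to time $t$, multiplied by $\exp(-\lambda\int_0^t\int(\phi_s-1)\,dP\,ds)$. Second, every bounded martingale in the filtration of $N$ is a constant plus an integral against the compensated jump measure.

### A.1 General estimates

The first lemma follows the usual uniformization and verification argument for piecewise deterministic processes [15].

**Lemma 1** *The function $W=V^\varepsilon$ is continuous, takes values in $[\varepsilon,M+\varepsilon]$, is continuously differentiable along the flow, and solves (7) with $f+\delta\varepsilon$. Let $u^*$ be a Borel minimizing feedback in (7), and put*

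$$
Y_t=W(X_t)+\Gamma^\varepsilon_t-\int_0^tW(X_s)\left(\delta\,ds+\psi^{-1}dK_s\right).
$$

*Under $\mathbb P_\phi$, this process is a supermartingale for $u=u^*$ and every $\phi$. It is a submartingale for $\phi_t(z)=\phi^*(X_{t-},z)$ and every $u$.*

*Proof.* Put $B=e^{\psi M/\varepsilon}$. For $W\in C(E)$, define

$$
\mathcal HW=f+\delta\varepsilon-\delta W+\nu\min_u\{W(I)-W+g\}+\lambda\int\max_{1/B\le\phi\le B}\left\{\phi(W(J)-W)-\frac W\psi D(\phi)\right\}dP.
$$

For a large constant $\Lambda$, the map $W\mapsto\Lambda W+\mathcal HW$ is monotone. Adding a constant $w\ge0$ to $W$ increases its value by at most $(\Lambda-\delta)w$. Hence

$$
W\mapsto\int_0^\infty e^{-\Lambda t}(\Lambda W+\mathcal HW)(\Theta_t\,\cdot)\,dt
$$

is a monotone contraction on $C(E)$. Since $\mathcal H\varepsilon\ge0\ge\mathcal H(M+\varepsilon)$, its fixed point $W$ takes values in $[\varepsilon,M+\varepsilon]$. Differentiation along the flow gives $\mathcal AW+\mathcal HW=0$. The maximizer (8) lies in $[1/B,B]$, so the truncation is inactive and (7) holds.

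Dynkin's formula and (17) give the assertions about $Y$. Integrating $e^{-\delta t-K_t/\psi}$ against $dY_t$, taking expectations, and letting $t\to\infty$ yields both $V^\varepsilon\le W$ and $V^\varepsilon\ge W$. □

**Lemma 2** *Let $W=V^\varepsilon$ and $k\le1$.*

*(a) If $W\ge v>0$, then $F_k^\varepsilon\le W+Cke^{\psi M/v}$.*

*(b) If $\phi^*\le B$ with $B\ge1$, then $F_k^\varepsilon\ge W-CkB(1+\ln B)$. When $W\ge v$, one may take $B=e^{\psi M/v}$.*

*Proof.* Fix $x,u,\phi$, and write $\Gamma=\Gamma^\varepsilon$, $h=W(x)$, and $H=\mathbb E_\phi K_k$. Set

$$
\sigma=e^{\delta k}(1+H/\psi)-1,\qquad \Delta=\mathbb E_\phi[W(X_k)+\Gamma_k]-(1+\sigma)h.
$$

Let $\tau$ be the first jump time of $N$ or $Z$. The expected number of jumps in $(0,k]$ is at most $(\nu+(e-1)\lambda)k+H$. Therefore

$$
0\le\sigma-(\delta k+H/\psi)\le Ck\sigma,\qquad \mathbb P_\phi(\tau\le k)\le C\sigma,\qquad 0\le\mathbb E_\phi\Gamma_k\le Ck. \tag{18}
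$$

For a constant $w$, the expression in braces in (4), evaluated at $W+w$, equals

$$
h+w+\frac{\Delta+\sigma(\mathbb E_\phi\Gamma_k-w)}{1+\sigma}. \tag{19}
$$

Together with (5), this gives two criteria for a constant $\beta$:

- If $\Delta\le\beta\sigma$ for $u=u^*$ and all $x,\phi$, then $F_k^\varepsilon\le W+\beta+Ck$.
- If $\Delta\ge-\beta\sigma$ for $\phi=\phi^*$ and all $x,u$, then $F_k^\varepsilon\ge W-\beta$.

(a) Take $u=u^*$ and $\vartheta=\min\{\tau,k\}$. Since $\phi^*>0$, equation (7) gives $\mathcal AW\le C$. Thus $W(X_s)\le h+Ck$ for $s<\vartheta$. Optional stopping in Lemma 1 gives

$$
\mathbb E_\phi[W(X_\vartheta)+\Gamma_\vartheta]-h\le(h+Ck)\left(\delta k+\mathbb E_\phi K_\vartheta/\psi\right).
$$

Consequently,

$$
\Delta\le Ck\sigma+\mathbb E_\phi S,\qquad S=W(X_k)-W(X_\vartheta)+\Gamma_k-\Gamma_\vartheta-\frac h\psi(K_k-K_\vartheta). \tag{20}
$$

Apply Dynkin's formula on $(\vartheta,k]$. The oscillation of $W$ is at most $M$, and $v\le h\le2M$. By (17), the drift in $S$ is at most

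$$
C+\frac{\lambda h}{\psi}\left(e^{\psi M/h}-1\right)\le Ce^{\psi M/v}.
$$

Hence $\mathbb E_\phi S\le Cke^{\psi M/v}\,\mathbb P_\phi(\tau\le k)$. By (18), the first criterion applies with $\beta=Cke^{\psi M/v}$.

(b) Take $\phi=\phi^*$ and put $B_1=B(1+\ln B)$. Equation (7) gives $\mathcal AW\ge-CB$, so

$$
W(X_s)\ge h-CkB-M\mathbf 1_{\{\tau\le k\}},\qquad s\le k.
$$

Moreover, $\delta k+K_k/\psi\le CkB_1$ on every path. The submartingale property gives

$$
\mathbb E_\phi[W(X_k)+\Gamma_k]-h\ge(h-CkB)(\delta k+H/\psi)-CkB_1\mathbb P_\phi(\tau\le k).
$$

By (18), $\Delta\ge-CkB_1\sigma$, and the second criterion applies. □

**Lemma 3** *Write $H(Q)$ for the relative entropy with respect to $\mathbb P$, and define*

$$
\mathcal O(\Gamma,Y)=\sup_{Q:\,H(Q)<\infty}\left\{\mathbb E_Q\Gamma+e^{-\delta k}\frac{\mathbb E_QY^+}{1+H(Q)/\psi}\right\}.
$$

*Then $\mathcal O$ is a rule. On a passive model, $T_kW(x)=\mathcal O(\Gamma_k,W(X_k))$ for every bounded Borel $W\ge0$.*

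*Proof.* Monotonicity is clear. Conditioning the density of $Q$ on $(\Gamma,Y)$ preserves both expectations and does not increase the entropy. Thus $\mathcal O$ is law invariant, and on a passive model we may restrict to densities determined by $N$ on $[0,k]$.

Truncating such a density above and below and normalizing approximates both expectations and the entropy. Now suppose a density takes values in $[1/n,n]$. Then so does its density process. By martingale representation, it is the density of some $\mathbb P_\phi$ with $n^{-2}\le\phi\le n^2$. Conversely, every $\mathbb P_\phi$ has entropy $\mathbb E_\phi K_k$ on $\mathcal F_k$. □

### A.2 Two-jump models

Let $E=[0,3]\times[0,1/8]$, with points $(x,y)$, and consider a passive model with $a=0$. The second coordinate never moves. The first jumps from $x$ to $x+b_1(x)z$, where

$$
b_1(x)=\min\{1,2(2-x)^+\},\qquad \operatorname{supp}P\subset[1,3/2].
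$$

The set $E$ is invariant, and states with $x\ge2$ are absorbing. Absorption takes two jumps from $x=0$ and one jump from $x\in[1,3/2]$.

Put $q(\eta)=P([3/2-\eta,3/2])$, and assume $q(\eta)>0$ for $\eta>0$. Given a continuous $m:[0,1/8]\to[0,M]$ with $m(0)=0$, define

$$
f(x,y)=\delta m(y)\min\left\{1,\frac{(x-3+3y)^+}{y}\right\},\qquad f(x,0)=0. \tag{21}
$$

This function is continuous. It vanishes for $x\le3-3y$ and equals $\delta m(y)$ for $x\ge3-2y$. The model belongs to $\mathfrak M_0$. In this subsection, "jump" means a jump of $N$.

**Lemma 4** *Let $y>0$ and $\ell=\ln(1/q(y))$. If $q(3y)$ is below a positive constant depending only on $\psi$, then*

$$
V(0,y)\le\frac{4\psi^2m(y)}{(\ln(1/q(3y)))^2},\qquad V(3/2,y)\ge\frac{\psi m(y)}{\ell+C}. \tag{22}
$$

*If $\ell\le L$ and $k\le1/2$, then*

$$
F_k(0,y)\ge\frac{\psi m(y)}{L+2\ell+C}. \tag{23}
$$

*Proof.* At absorbing states, $V=f/\delta$ and $F_k=kf/(1-e^{-\delta k})\ge f/\delta$. At a state with $f=0$, the HJB equation for $W=V^\varepsilon$ reads

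$$
\int e^{\psi(W(J)/W-1)}dP=1+\frac{\psi\delta}{\lambda}\left(1-\frac\varepsilon W\right)\in\left[1,1+\frac{\psi\delta}\lambda\right]. \tag{24}
$$

At $(3/2,y)$, the left-hand side is at least $q(y)e^{\psi(m(y)/W-1)}$. Letting $\varepsilon\to0$ proves the second bound in (22).

Next, consider a state with $f=0$ such that $V(J)\le w$, and $V(J)=0$ outside a set of jump sizes of probability at most $q$. If $V>0$ at this state, letting $\varepsilon\to0$ in (24) gives $e^\psi\le1+qe^{\psi w/V}$. Thus $V=0$ if $q=0$, and $V\le2\psi w/\ln(1/q)$ if $q$ is small.

Applied at $(x,y)$ with $x\in[1,3/2]$, this shows that $V\le2\psi m(y)/\ln(1/q(3y))$, and that $V=0$ when $x\le3/2-3y$. Applying it again at $(0,y)$ gives the first bound in (22).

For (23), let $\mathcal G$ be the event that $(0,k]$ contains exactly two jumps, both of size at least $3/2-y$. Its probability is $e^{-\lambda k}(\lambda kq(y))^2/2$. The measure

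$$
Q=(1-k)\,\mathbb P(\,\cdot\mid\text{no jump in }(0,k])+k\,\mathbb P(\,\cdot\mid\mathcal G)
$$

satisfies

$$
H(Q)\le\lambda k+k\ln\frac{k}{\mathbb P(\mathcal G)}\le k(L+2\ell+C).
$$

Put $h=F_k(0,y)$. Consider the Borel minorant of $F_k$ that equals $h$ at $(0,y)$, equals $m(y)$ on $[3-2y,3]\times\{y\}$, and vanishes elsewhere. Applying Lemma 3 to it gives

$$
h\ge e^{-\delta k}\frac{(1-k)h+km(y)}{1+H(Q)/\psi}.
$$

Since $e^{\delta k}(1+H(Q)/\psi)-1+k\le k(L+2\ell+C)/\psi$, inequality (23) follows. □

The next lemma is a two-point argument of the kind used for statistical lower bounds, with stochastic domination in place of closeness of laws.

**Lemma 5** *Let $\theta\in(0,1)$ and $y,y'\in(0,1/8]$ satisfy*

$$
m(y')\le(1-\theta)m(y),\qquad \lambda k\,q(3y')\le\pi:=\tfrac12e^{-\lambda\theta k}\big(\lambda\theta k\,q(y)\big)^2. \tag{25}
$$

*Then every rule satisfies*

$$
2\|W_k^R-V\|\ge V(3/2,y')-V(0,y). \tag{26}
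$$

*Proof.* We may assume that all iterates are Borel. It suffices to prove $W_n(3/2,y')\le W_n(0,y)$ for all $n$.

At an absorbing state with $f=r$, the iterates are $w_0(r)=0$ and $w_{n+1}(r)=R(r,kr,w_n(r))$. By induction, $w_n$ is nondecreasing and $W_n\ge w_n(0)$ on $E$. Put $r'=\delta m(y')$ and

$$
\xi_0=(0,w_n(0)),\qquad \xi_1=(kr',w_n(r')).
$$

Assume the claim for $n$, and compare the pairs $(\Gamma_k,W_n(X_k))$ from the two starting points, componentwise. With probability $e^{-\lambda k}$ there is no jump, and the pairs are ordered by the induction hypothesis. On the complementary event, the following hold.

- From $(0,y)$, the pair is at least $\xi_0$. It is at least $\xi_1$ if $(0,\theta k]$ contains exactly two jumps, both of size at least $3/2-y$. Indeed, the state is then absorbed where $f=\delta m(y)$, and $\Gamma_k\ge(1-\theta)k\delta m(y)\ge kr'$. This event has probability $\pi$.
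- From $(3/2,y')$, the pair is at most $\xi_1$. It equals $\xi_0$ outside an event of probability at most $\lambda kq(3y')\le\pi$.

The two laws can therefore be coupled so that the pair from $(3/2,y')$ is almost surely the smaller one. Since $f=0$ at both starting points, monotonicity and law invariance give the claim for $n+1$. □

### A.3 Proofs for Section 3

*Proof of Proposition 1*

Take $\varepsilon=\varepsilon_k$, so that $e^{\psi M/\varepsilon}=1/(kL^3)$. Lemma 2 with $v=\varepsilon$ gives, uniformly on $\mathfrak M$ and for small $k$,

$$
\|F_k^{\varepsilon_k}-V^{\varepsilon_k}\|\le CL^{-2}. \tag{27}
$$

By (9),

$$
\|F_k-V\|\le\varepsilon_k+CL^{-2}=\frac{\psi M}{L}+O(L^{-2}\ln L).
$$

For the lower bound, take the two-jump model with $P$ uniform on $[1,3/2]$, so that $q(\eta)=2\eta$. Let $y=\exp(-L^{2/3})$ and choose $m$ with $m(y)=M$. Lemma 4 gives

$$
V(0,y)\le CL^{-4/3},\qquad F_k(0,y)\ge\frac{\psi M}{L}-CL^{-4/3}.\qquad\square
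$$

*Proof of Proposition 2*

Since $V^\varepsilon\ge v$, Lemma 2 bounds $\|F_k^\varepsilon-V^\varepsilon\|$ by the right-hand side of (11). Letting $\varepsilon\to0$ proves (11).

For optimality, fix $\alpha'$ with $\max\{\alpha,0\}<\alpha'<1$, and put $v=\alpha'\psi M/L$. In the preceding example, choose $m\le M-v$ with $m(y)=M-v$, and add $\delta v$ to $f$. The resulting model lies in $\mathfrak M$ and has $V\ge v$. By (9) and Lemma 4, its error at $(0,y)$ is at least $(1-\alpha')\psi M/L-CL^{-4/3}$. The modified bound would be $O(Lk^{1-\alpha/\alpha'})$, a contradiction. □

*Proof of Proposition 3*

By Lemma 3, the rule

$$
R(r,\Gamma,Y)=\mathcal O(\Gamma+\delta\varepsilon_kk,\;Y+\varepsilon_k/2)-\varepsilon_k/2
$$

has output $F_k^{\varepsilon_k}-\varepsilon_k/2$. By (9) and (27), the error of this function is at most $\varepsilon_k/2+CL^{-2}$ on $\mathfrak M$. This proves the upper bounds.

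For the lower bound, take $P$ uniform and set

$$
\theta=1/L,\qquad y=\exp(-L^{2/3}),\qquad y'=\lambda k\theta^2y^2/6. \tag{28}
$$

Choose $m$ with $m(y)=M$ and $m(y')=(1-\theta)M$. For small $k$,

$$
\lambda kq(3y')=(\lambda k\theta y)^2\le2e^{-\lambda\theta k}(\lambda k\theta y)^2=\pi,
$$

so (25) holds. Since $\ln(1/q(y'))=L+O(L^{2/3})$, Lemma 4 gives

$$
V(3/2,y')-V(0,y)\ge\frac{\psi M}{L}-CL^{-4/3}.
$$

This model does not depend on $R$, so Lemma 5 bounds the sup–inf from below. The sup–inf is at most the inf–sup, which completes the proof. □

*Proof of Proposition 4*

(a) Choose a continuous nondecreasing function $\mu$ with $\mu(0)=0$ and $\mu(k^2)\ge4\omega(k)/(\psi M)$ for small $k$. Take $P$ uniform and

$$
m(\eta)=M\min\left\{1,\ \mu(\eta)+(\ln(1/\eta))^{-1/4}\right\},\qquad m(0)=0.
$$

This model does not depend on $k$. With the choices (28), we have $k^2\le y'\le k$ for small $k$, and

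$$
m(y)-m(y')\ge M(L^{-1/6}-L^{-1/4})\ge\theta M.
$$

Hence (25) holds. By Lemma 4, for small $k$,

$$
V(3/2,y')\ge\frac{\psi m(y')}{2L}\ge\frac{2\omega(k)}L+\psi M(2L)^{-5/4},\qquad V(0,y)\le CL^{-4/3}.
$$

Lemma 5 gives the claim.

(b) Choose a $C^\infty$ density supported in $[1,3/2]$ such that $q(\eta)=\exp(-\eta^{-1/(s-1)})$ for small $\eta$. Take $m(\eta)=M\eta$. Then

$$
f(x,y)=\delta M\min\{y,(x-3+3y)^+\}
$$

is Lipschitz continuous. Set $\theta=1/2$, $y=L^{1-s}$, and $y'=(4L)^{1-s}/3$. For small $k$, we have $y'\le y/2$, $q(y)=k$, and $q(3y')=k^4$, so (25) holds.

Both $\ln(1/q(y'))$ and $\ln(1/q(3y))$ are constant multiples of $L$. Lemma 4 gives $V(3/2,y')\ge c_1L^{-s}$ and $V(0,y)\le c_2L^{-s-1}$, with positive constants that may depend on $s$. Lemma 5 completes the proof. □

### A.4 Proof for Section 4

*Proof of Proposition 5*

Here constants may also depend on the model and on the auxiliary number $\eta$. They do not depend on $k$, $\varepsilon$, or the state.

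**Step 1: size of the value.** By (15) and continuity, there are $x_0,\kappa>0$ such that

$$
\delta-\gamma a_0-\frac\lambda\psi\int\left(e^{\psi((1+z(1-x))^\gamma-1)}-1\right)P(dz)\ge\kappa,\qquad x\le x_0.
$$

Let $A=\max\{\delta M/\kappa,\,Mx_0^{-\gamma}\}$ and $\widehat W=\min\{Ax^\gamma,M\}$. Form the process $Y$ of Lemma 1 with $\widehat W$ and the original cost.

Where $\widehat W<M$, inequality (17) bounds its drift by $(\delta M-\kappa A)x^\gamma\le0$. Where $\widehat W=M$, neither the flow nor a jump increases $\widehat W$, and $f\le\delta M$, so the drift is again nonpositive. The verification argument gives $V\le\widehat W$.

For a lower bound, take $\phi=1$ and note that $X_t\ge x$ before the first jump of $N$. Altogether,

$$
\varepsilon+\frac{\delta M}{\delta+\lambda}x^\gamma\le V^\varepsilon(x)\le\varepsilon+Ax^\gamma. \tag{29}
$$

Since $J(x,z)\le(1+\overline z)x$, it follows that $e^{-\psi}\le\phi^*\le C$ uniformly in $\varepsilon$. Lemma 2(b), followed by $\varepsilon\to0$, gives

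$$
F_k\ge V-Ck. \tag{30}
$$

**Step 2: upper bound in (a).** Fix $\eta\in(0,1/2)$ and put

$$
\rho=(1+\overline z)^\gamma,\qquad \varepsilon=\frac{\psi M\ln\rho}{(1-\eta)^3L\ln L}.
$$

We use the notation of Lemma 2 and estimate $S$ in (20) more sharply. On $\{\tau\le k\}$, let $n$ be the number of jumps of $N$ in $(\tau,k]$, and set

$$
\xi=\psi\,\frac{W(X_k)-W(X_\tau)}{h}.
$$

If $n=0$, then $\xi\le Ck/\varepsilon$. If $n\ge1$, then $X_k\le e^{a_0k}(1+\overline z)^{n+1}x$, and (29) gives

$$
\xi\le\min\{C\rho^n,\ \psi M/\varepsilon\}\le(1-\eta)nL
$$

for small $k$. To check the last inequality, first suppose $n\le(1-\eta)\ln L/\ln\rho$. Then the first entry of the minimum is at most $CL^{1-\eta}$. For larger $n$, the second entry is at most $(1-\eta)^2nL$.

Under $\mathbb P$ and given $\mathcal F_\tau$, the count $n$ is Poisson with mean at most $\lambda k$. Hence

$$
\mathbb E[e^\xi\mid\mathcal F_\tau]\le e^{Ck/\varepsilon}+\sum_{n\ge1}\frac{(\lambda k)^nk^{-(1-\eta)n}}{n!}\le1+Ck^\eta.
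$$

The conditional relative entropy on $(\tau,k]$ is $\mathbb E_\phi[K_k-K_\tau\mid\mathcal F_\tau]$. Jensen's inequality therefore gives the usual entropy bound

$$
\mathbb E_\phi[\xi-(K_k-K_\tau)\mid\mathcal F_\tau]\le\ln\mathbb E[e^\xi\mid\mathcal F_\tau]\le Ck^\eta.
$$

Thus $\mathbb E_\phi S\le Ck^\eta\,\mathbb P_\phi(\tau\le k)$, and $\Delta\le Ck^\eta\sigma$. The first criterion in the proof of Lemma 2 and (9) give $F_k\le V+\varepsilon+Ck^\eta$. Since $\eta$ is arbitrary, this and (30) prove the upper bound in (16).

**Step 3: lower bound in (a).** Fix $z'\in(0,\overline z)$, and put $q'=P([z',\overline z])>0$ and $v_\eta=\min_{[1-\eta,1]}V>0$. We track the odds $x/(1-x)$. The flow multiplies them by $e^{a_0t}$ in time $t$. A jump $z$ multiplies them by $1+z/(1-zx)$. This factor is at least $1+z$, and for $z<0$ it is at most $1/(1-z)$.

Start at $x=L^{-t}$, with $t$ in a compact subset of $(0,\infty)$, and let

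$$
n=\left\lceil\frac{t\ln L+\ln(1/\eta)}{\ln(1+z')}\right\rceil.
$$

Let $\mathcal G$ be the event that $N$ has exactly $n$ jumps in $(0,k]$, all of size at least $z'$. On $\mathcal G$, we have $X_k\ge1-\eta$. The measure $Q=\mathbb P(\cdot\mid\mathcal G)$ has entropy

$$
H(Q)=\lambda k+n\ln\frac1{\lambda kq'}+\ln n!=(1+o(1))nL.
$$

Lemma 3 and (30) give, uniformly in $t$,

$$
F_k(L^{-t})\ge(1-o(1))\frac{\psi v_\eta\ln(1+z')}{t\,L\ln L}. \tag{31}
$$

For $t=(1+\eta)/\gamma$, we have $V(L^{-t})\le AL^{-1-\eta}$, which is negligible in comparison. Since $V$ is continuous and $V(1)=M$, letting $\eta\to0$ and $z'\to\overline z$ completes the proof of (a).

**Step 4: proof of (b).** Take $\varepsilon=k$ and $W=V^\varepsilon$. By Step 1 and the proof of Lemma 2(b), the feedback $\phi^*$ satisfies $\sigma\le Ck$ and $\Delta\ge-\beta\sigma$, with $\beta=Ck$. In particular, $F_k^\varepsilon\ge W-\beta$.

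Suppose that $F_k^\varepsilon\ge W-\beta+\zeta$ for a bounded Borel $\zeta\ge0$. Applying $T_k^\varepsilon$ and using (19) with $\phi=\phi^*$ gives

$$
F_k^\varepsilon(x)\ge W(x)-\beta+e^{-Ck}\,\mathbb E_{\phi^*}\zeta(X_k).
$$

The state is Markov under this feedback. Iterating up to $T=k\lceil(\ln L)/k\rceil$ and using (9), we obtain

$$
F_k(x)-V(x)\ge e^{-CT}\,\mathbb E_{\phi^*}\zeta(X_T)-Ck. \tag{32}
$$

Choose $z''\in(\underline z,0)$, so that $q''=P([\underline z,z''])>0$. Set

$$
C_1=\frac{a_0+2/\gamma+1}{\ln(1-z'')},\qquad t_1=1+C_1\ln\frac1{1+\underline z},\qquad \Sigma=[L^{-t_1},L^{-2/\gamma}].
$$

By (29) and (31), we may take $\zeta=L^{-2}\mathbf 1_\Sigma$ for small $k$.

Fix $x\in(0,1)$ and put $n=\lceil C_1\ln L\rceil$. Consider the event that $N$ has exactly $n$ jumps in $(0,T]$, all of size at most $z''$. On this event, the odds are multiplied by a factor between $(1+\underline z)^n$ and $e^{a_0T}(1-z'')^{-n}$. Hence $X_T\in\Sigma$ for small $k$. Since $e^{-\psi}\le\phi^*\le C$, the event has $\mathbb P_{\phi^*}$-probability at least

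$$
e^{-CT}\frac{(\lambda e^{-\psi}q''T)^n}{n!}\ge e^{-CT}\left(\frac{\lambda e^{-\psi}q''T}{n}\right)^n\ge L^{-C}.
$$

Inequality (32) now gives $F_k(x)-V(x)\ge L^{-C}-Ck$, which proves (b). □

## References

[1] F. Bellini, R. J. A. Laeven, E. Rosazza Gianin. Dynamic robust Orlicz premia and Haezendonck–Goovaerts risk measures. *European J. Oper. Res.* 291 (2021), 438–446.

[2] H. Yoshioka, M. Tsujimura, F. Aranishi, T. Tanaka. Environmental management and restoration under unified risk and uncertainty using robustified dynamic Orlicz risk. arXiv:2306.01998.

[3] H. Yoshioka, M. Tsujimura. The robust Orlicz risk with an application to the green photovoltaic power generation. arXiv:2307.13879.

[4] H. Yoshioka, Y. Yoshioka. Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk. arXiv:2312.02736.

[5] H. Kraft, F. T. Seifried. Stochastic differential utility as the continuous-time limit of recursive utility. *J. Econom. Theory* 151 (2014), 528–550.

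[6] M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. *Insurance Math. Econom.* 47 (2010), 391–404.

[7] D. Madan, M. Pistorius, M. Stadje. On dynamic spectral risk measures, a limit theorem and optimal portfolio allocation. *Finance Stoch.* 21 (2017), 1073–1102.

[8] J. Blessing, L. Jiang, M. Kupper, G. Liang. Convergence rates for Chernoff-type approximations of convex monotone semigroups. arXiv:2310.09830.

[9] S. Fuhrmann, M. Kupper, M. Nendel. An optimal transport foundation for a class of dynamically consistent risk measures. arXiv:2605.21759.

[10] M. Gim, H. J. Yang, Y. Kim. Continuous-time Wasserstein distributionally robust control: limits, duality, and stability. arXiv:2610.32080.

[11] O. E. Galkin, I. D. Remizov. Upper and lower estimates for rate of convergence in the Chernoff product formula for semigroups of operators. arXiv:2104.01249.

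[12] M. Kupper, W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2 (2009), 189–210.

[13] D. Bartl, L. Tangpi. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

[14] J. Jacod. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* 31 (1975), 235–253.

[15] M. H. A. Davis. *Markov Models and Optimization.* Chapman & Hall, 1993.
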